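# Exact Local Solution of LMI Problems with Quadratic Equality Constraints via a Single Semidefinite Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a linear function subject to a linear matrix inequality (LMI) and quadratic equality constraints. Fares, Noll and Apkarian proved that sequential semidefinite programming (SSDP) converges locally quadratically under a rank condition and a second order condition. We show that, for this class, the infinite sequence of subproblems can be replaced by one explicit convex semidefinite program whose solution is an exact local minimum. The input is a point near a local minimum and a sufficiently small upper bound on its distance. Given a good multiplier estimate and a weak second order condition, the program has at most about three times as many variables as the primal-dual pair. Neither a constraint qualification nor strict complementarity is needed. A larger program works near every local minimum, even one that is not isolated or has no multiplier. Its size depends on the degeneracy, and is polynomial for each fixed order of growth. The results count subproblems and make no claim about running time.

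**Key words:** Sequential semidefinite programming, bilinear matrix inequalities, finite termination, degenerate minima, deflation.

## 1 Introduction

Many synthesis problems of robust control lead to the program

$$(D)\qquad \begin{array}{ll}\text{minimize} & c^Tx\\ \text{subject to} & \mathcal A(x)\le 0,\\ & \mathcal B(x)=0.\end{array}$$

Here $\mathcal A$ is an affine map from $\mathbb R^n$ to the space $\mathbb S^r$ of symmetric matrices, and $\le0$ refers to the semidefinite order. The map $\mathcal B:\mathbb R^n\to\mathbb R^m$ is *quadratic*, meaning that its components are polynomials of degree at most two. Coupling conditions like $XY=I$ are of this type. Slack variables bring bilinear matrix inequalities, and all semidefinite programs with polynomial data, into this form.

The SSDP method of Fares, Noll and Apkarian [6] solves a sequence of tangent problems, each of which keeps the LMI and linearizes $\mathcal B$. Their main result [6, Theorem 9] assumes that the derivative of the constraints is onto and that the Hessian of the Lagrangian is positive along critical directions. It gives local superlinear convergence, and quadratic convergence for sufficiently accurate Hessians. Two examples show the limits of the method.

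**Example 1.** Minimize $x_2$ subject to $x_2\ge0$ and $x_1^2=2$. The hypotheses of [6] hold at $(\sqrt2,0)$. Whatever Hessian is used, SSDP produces $x_1^+=(x_1+2/x_1)/2$, and so never reaches $\sqrt2$ unless it starts there. In contrast, the convex function
$$\tfrac32(x_1-x_1^0)^2+|x_1^2-2|$$
has its minimum exactly at $\sqrt2$ whenever $|x_1^0-\sqrt2|\le2\sqrt2/3$. □

**Example 2.** Minimize $x_3$ subject to $x_1^2-x_2=0$ and $\begin{pmatrix}1&x_2\\x_2&x_3\end{pmatrix}\ge0$. The solution is the origin. Let $x_1\ne0$, and let $\lambda\ge0$ estimate the multiplier of the equality. With the exact Hessian, the step $h$ in $x_1$ minimizes $(x_1^2+2x_1h)^2+\lambda h^2$. This gives
$$\frac{x_1^+}{x_1}=1-\frac{2x_1^2}{4x_1^2+\lambda}\ge\frac12,\qquad \lambda^+=\frac{2\lambda x_1^2}{4x_1^2+\lambda}\ge0,$$
so convergence is at best linear. □

The analysis of [6] has been revisited many times. Freund, Jarre and Vogelbusch [9] based it on a sensitivity theorem, and Garcés, Gómez and Jarre [10] admitted the curvature of the cone into the second order condition. Mohammadi, Mordukhovich and Sarabi [16] proved superlinear convergence under that condition and the strict Robinson constraint qualification. Stabilized subproblems are studied in [20], and Newton-type methods based on weak forms of these conditions in [7, 1]. For linear semidefinite programs, a superlinear rate without strict complementarity is obtained in [15].

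All of these results give a rate for an infinite sequence. Moreover, the tangent problems are generally nonconvex, and convexifying them may destroy the superlinear rate [5].

We replace the sequence by a single convex semidefinite program (SDP). It is built from a point $x^0$ and a sufficiently small number $\varepsilon\ge\|x^0-\bar x\|$, where $\bar x$ is a local minimum.

- Under a weak second order condition, and with a good multiplier estimate, an SDP of moderate size returns an exact local minimum (Theorem 5).
- If (D) satisfies the hypotheses of [6, Theorem 9], then $\varepsilon$ can be computed from any nearby primal-dual starting point. The SDP returns the exact primal-dual solution (Corollary 6).
- Without any regularity hypothesis, every sufficiently high level of a hierarchy of SDPs returns an exact local minimum. Level $\lfloor q\rfloor-1$ suffices under growth of order $q$ (Theorem 10).

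Section 2 introduces the convex subproblem. Section 3 applies it under the second order condition, and Section 4 treats arbitrary local minima. Section 5 relates the construction to the earlier techniques on which it draws.

## 2 A Convex Substitute for the Tangent Problem

Throughout, $\bar x$ is a local minimum of (D), and $\mathcal S$ is the set of local minima with value $c^T\bar x$. Every feasible point with this value that is close enough to $\bar x$ belongs to $\mathcal S$. The linear part of $\mathcal A$ is $\mathcal A_*$, with adjoint $\mathcal A_*^T$. Norms are Euclidean or Frobenius norms, and $\|\cdot\|_\infty$ is the largest absolute entry.

Let $z\in\mathbb R^N$ consist of $x$ followed by auxiliary variables, and let $F=(F^1,\dots,F^p)$ be a quadratic map of $z$. Fix a number $\kappa$ larger than the spectral norms of the constant matrices $\nabla^2F^i$. For a *center* $z^0$, consider

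$$(C)\qquad \begin{array}{ll}\text{minimize} & \tau\\ \text{subject to} & \frac\kappa2\|z-z^0\|^2\pm F^i(z)\le\tau,\quad i=1,\dots,p,\\ & \mathcal A(x)\le0.\end{array}$$

The $2p$ quadratic constraints are convex, so Schur complements turn (C) into a linear SDP. It amounts to minimizing the strongly convex function
$$\Psi(z)=\tfrac\kappa2\|z-z^0\|^2+\|F(z)\|_\infty$$
subject to the LMI. Hence it has a unique solution $z^+=(x^+,\dots)$.

**Definition.** Let $Z=F^{-1}(0)$ and $\bar z=(\bar x,\dots)\in Z$. We call $F$ *sharp* at $\bar z$ if there are $\omega,\rho>0$ such that

1. $\operatorname{dist}(z,Z)\le\omega\|F(z)\|_\infty$ whenever $\|z-\bar z\|\le\rho$;
2. $x\in\mathcal S$ whenever $z\in Z$ and $\|z-\bar z\|\le2\rho$. □

**Lemma 1.** *Let $F$ be sharp at $\bar z$, and let $\|z^0-\bar z\|\le\min\{\rho/3,\,1/(2\omega\kappa)\}$. Then $z^+$ is a point of $Z$ nearest to $z^0$. In particular, $\|z^+-\bar z\|\le2\|z^0-\bar z\|$ and $x^+\in\mathcal S$.*

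*If $(z,\tau)$ is feasible for (C) and $\tau$ exceeds the optimal value by at most $\eta\le\kappa\rho^2/18$, then*
$$\operatorname{dist}(x,\mathcal S)\le2\omega\eta.\tag{1}$$

**Proof.** Let $\hat z\in Z$ be nearest to $z^0$, and put $e=\|\hat z-z^0\|\le\|z^0-\bar z\|$. By property 2, $\hat z$ satisfies the LMI. The optimal value is therefore at most $\kappa e^2/2$, and
$$\tfrac\kappa2\|z-z^0\|^2+\|F(z)\|_\infty\le\tfrac\kappa2e^2+\eta.\tag{2}$$
This gives $\|z-z^0\|\le e+\rho/3$, hence $\|z-\bar z\|\le\rho$.

Put $s=\operatorname{dist}(z,Z)$. From $\|z-z^0\|\ge e-s$ we get $\|z-z^0\|^2\ge e^2-2es$, an inequality which is trivial if $s>e$. Now (2) and property 1 yield
$$s\le\omega\|F(z)\|_\infty\le\omega\eta+\omega\kappa es\le\omega\eta+s/2.$$
Thus $s\le2\omega\eta$. A zero nearest to $z$ lies within $2\rho$ of $\bar z$, so property 2 gives (1). Taking $z=z^+$ and $\eta=0$, we obtain $z^+\in Z$ and, by (2), $\|z^+-z^0\|\le e$. □

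**Remark.** The proof is unchanged if the LMI is deleted from (C), which leaves a second-order cone program. Keeping it ensures that the output satisfies the LMI even when the center is poor. □

It remains to construct a sharp quadratic map and a good center without knowing $\bar x$. For a matrix $M$, let $P(M)$ be the orthogonal projector onto $\ker M$. We approximate it by the Tikhonov filter
$$P_\varepsilon(M)=\varepsilon(\varepsilon I+M^TM)^{-1},\qquad\varepsilon>0.$$

**Lemma 2.** *Fix a matrix $\bar M$ and $\gamma>0$. As $\varepsilon\to0^+$, we have $P_\varepsilon(M)-P(\bar M)=\mathcal O(\varepsilon)$, uniformly for $\|M-\bar M\|\le\gamma\varepsilon$.*

**Proof.** Singular values are 1-Lipschitz. So for small $\varepsilon$, exactly $\dim\ker\bar M$ eigenvalues of $M^TM$ are at most $\gamma^2\varepsilon^2$, and the others stay bounded away from zero. The function $s\mapsto\varepsilon/(\varepsilon+s)$ is $1-\mathcal O(\varepsilon)$ on the first group and $\mathcal O(\varepsilon)$ on the second. Hence $P_\varepsilon(M)$ is within $\mathcal O(\varepsilon)$ of the spectral projector of the first group. Because of the spectral gap, that projector is a smooth function of $M$ near $\bar M$, where it equals $P(\bar M)$. □

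From now on, $\bar A=\mathcal A(\bar x)$ and $\bar V=P(\bar A)$. The next lemma enforces the LMI through a bilinear equation.

**Lemma 3.** *For $(x,V)\in\mathbb R^n\times\mathbb R^{r\times r}$ near $(\bar x,\bar V)$, we have $\lambda_{\max}(\mathcal A(x))\le2\|\mathcal A(x)V\|$.*

**Proof.** Suppose $\mu=\lambda_{\max}(\mathcal A(x))>0$, with unit eigenvector $v$. Since $\bar A\le0$, we have $\mu=\mathcal O(\|x-\bar x\|)$. Then $\bar Av$, and with it $v-\bar Vv$, is also $\mathcal O(\|x-\bar x\|)$. Near $(\bar x,\bar V)$ this gives $\|V^Tv\|\ge1/2$. Therefore $\mu/2\le\|V^T\mathcal A(x)v\|\le\|\mathcal A(x)V\|$. □

## 3 One-Step Termination under a Second Order Condition

In this section we suppose that $\bar x$ has a multiplier $(\bar\lambda,\bar\Lambda)$, that is,
$$c+\mathcal B'(\bar x)^T\bar\lambda+\mathcal A_*^T\bar\Lambda=0,\qquad\bar\Lambda\ge0,\qquad\bar A\bar\Lambda=0.\tag{3}$$
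For a direction $d$ we write $D=\mathcal A_*d$, and we define
$$\begin{aligned}
T&=\{d:\ \mathcal B'(\bar x)d=0,\ \ \bar VD\bar V=0\},\\
R&=\{d:\ \mathcal B(x+td)=\mathcal B(x)\text{ for all }x,t,\ \ D\bar V=0\},\\
Q(d)&=\bar\lambda^T\mathcal B''(\bar x)[d,d]-2\operatorname{trace}(\bar\Lambda D\bar A^\dagger D).
\end{aligned}$$
Here $\bar A^\dagger$ is the pseudoinverse. The second summand of $Q$, including its sign, is the nonnegative curvature term of [18].

The subspace $R\subset T$ consists of redundant directions, such as those of nonunique Lyapunov variables that enter only the LMI. For $d\in R$, (3) gives $c^Td=0$. By Lemma 3, $\bar x+d\in\mathcal S$ for all small $d\in R$. In particular, $R=\{0\}$ at a strict local minimum. Our hypothesis is

$$(H)\qquad Q(d)>0\quad\text{for all }d\in T\setminus R.$$

As $T$ is a subspace of the critical cone, (H) follows from the usual second order sufficient condition. For $R=\{0\}$ it is a weak second order condition of the kind used in [7, 1].

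Let $z=(x,V,\lambda,\Lambda)\in\mathbb R^n\times\mathbb R^{r\times r}\times\mathbb R^m\times\mathbb S^r$ and $\bar z=(\bar x,\bar V,\bar\lambda,\bar\Lambda)$. We use the quadratic map
$$F(z)=\big(\mathcal B(x),\ \ \mathcal A(x)V,\ \ \mathcal A(x)\Lambda,\ \ c+\mathcal B'(x)^T\lambda+\mathcal A_*^T\Lambda\big).\tag{4}$$
The variable $V$ makes strict complementarity unnecessary. Leaving the sign of $\Lambda$ free makes a constraint qualification unnecessary.

**Lemma 4.** *Under (H), the map (4) is sharp at $\bar z$, and its zeros near $\bar z$ satisfy $x\in\bar x+R$.*

**Proof.** 1) Let $\zeta=(d,\dot V,\dot\lambda,\dot\Lambda)\in\ker F'(\bar z)$. This means
$$\mathcal B'(\bar x)d=0,\qquad D\bar V+\bar A\dot V=0,\qquad D\bar\Lambda+\bar A\dot\Lambda=0,\tag{5}$$
$$\sum_i\bar\lambda_i\nabla^2\mathcal B^i(\bar x)d+\mathcal B'(\bar x)^T\dot\lambda+\mathcal A_*^T\dot\Lambda=0.\tag{6}$$
Multiplying the second equation of (5) on the left by $\bar V$ shows that $d\in T$.

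Choose an orthonormal basis in which $\bar A=\operatorname{diag}(A_1,0)$ with $A_1<0$. Then $\bar\Lambda=\operatorname{diag}(0,\Lambda_2)$ and $D_{22}=0$. The third equation of (5) gives $\dot\Lambda_{11}=0$ and $\dot\Lambda_{12}=-A_1^{-1}D_{12}\Lambda_2$. Hence
$$\operatorname{trace}(D\dot\Lambda)=2\operatorname{trace}(D_{21}\dot\Lambda_{12})=-2\operatorname{trace}(\bar\Lambda D\bar A^\dagger D).$$
The scalar product of (6) with $d$ therefore reads $Q(d)=0$. By (H), $d\in R$.

2) We now have $D\bar V=0$ and $D\bar\Lambda=0$, so (5) gives $\bar A\dot V=\bar A\dot\Lambda=0$. Thus $\dot V=\bar V\dot V$ and $\dot\Lambda=\bar V\dot\Lambda$, whence $D\dot V=D\dot\Lambda=0$. Since $\mathcal B$ is invariant along $d$, we also have
$$\mathcal B(\bar x+d)=0,\qquad\mathcal B'(\bar x+d)=\mathcal B'(\bar x),\qquad\nabla^2\mathcal B^i(\bar x)d=0.$$
Together with (3) and (6), these identities give $F(\bar z+\zeta)=0$. So $F$ vanishes on the whole affine space $\bar z+\ker F'(\bar z)$.

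3) Let $\pi$ be the orthogonal projection onto that space. As $z\to\bar z$,
$$F(z)=F(z)-F(\pi z)=F'(\bar z)(z-\pi z)+\mathrm o(\|z-\pi z\|).$$
Since $F'(\bar z)$ is injective on the orthogonal complement of its kernel, there is $\omega$ with $\|z-\pi z\|\le\omega\|F(z)\|_\infty$ near $\bar z$. This proves property 1. It also shows that nearby zeros satisfy $z=\pi z$. Step 1) then gives $x\in\bar x+R$, and property 2 follows. □

The method is as follows.

**One-Step Algorithm**

1. Take $x^0$, multiplier estimates $\lambda^0,\Lambda^0$, and a number $\varepsilon>0$.
2. Form the center $z^0=\big(x^0,\,P_\varepsilon(\mathcal A(x^0)),\,\lambda^0,\,\Lambda^0\big)$.
3. Solve (C) for the map (4), and return $(x^+,\lambda^+,\Lambda^+)$.

The SDP has $n+m+r^2+r(r+1)/2+1$ variables. Besides the original LMI, it has $2(n+m+2r^2)$ convex quadratic constraints.

**Theorem 5.** *Let $\mathcal B$ be quadratic, and let $\bar x$ be a local minimum of (D) with a multiplier $(\bar\lambda,\bar\Lambda)$ satisfying (H). There is $\delta>0$ such that, whenever*
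$$\|x^0-\bar x\|\le\varepsilon\le\delta,\qquad\|(\lambda^0,\Lambda^0)-(\bar\lambda,\bar\Lambda)\|\le\delta,$$
*the output of the algorithm has the following properties.*

1. *The point $x^+$ is a local minimum of (D) with value $c^T\bar x$, and $x^+\in\bar x+R$. If $\bar x$ is strict, then $x^+=\bar x$.*
2. *If $d\mapsto(\mathcal B'(\bar x)d,\mathcal A_*d)$ is onto, then $(\lambda^+,\Lambda^+)=(\bar\lambda,\bar\Lambda)$.*
3. *Approximate solutions of (C) satisfy (1) for $\eta\le\delta$, with $\omega$ independent of the input.*

**Proof.** By Lemma 2, $\|z^0-\bar z\|=\mathcal O(\delta)$. For small $\delta$, Lemmas 1 and 4 give statements 1 and 3, as well as $F(z^+)=0$. Since $\mathcal B'(x^+)=\mathcal B'(\bar x)$, the last block of (4) and (3) give
$$\mathcal B'(\bar x)^T(\lambda^+-\bar\lambda)+\mathcal A_*^T(\Lambda^+-\bar\Lambda)=0.$$
The adjoint of a surjective map is injective, which proves statement 2. □

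In the setting of [6], the bound $\varepsilon$ need not be supplied. Write $M_+$ for the positive semidefinite part of $M$, and define the Kuhn-Tucker residual
$$\varrho=\|c+\mathcal B'(x^0)^T\lambda^0+\mathcal A_*^T\Lambda^0\|+\|\mathcal B(x^0)\|+\|\mathcal A(x^0)\Lambda^0\|+\|\mathcal A(x^0)_+\|+\|(-\Lambda^0)_+\|.$$

**Corollary 6.** *Let $\mathcal B$ be quadratic, and let $\bar x$ be a local minimum with multiplier $(\bar\lambda,\bar\Lambda)$. Suppose that either*

*(a) $\bar x$ is strict and (H) holds, or*

*(b) the rank and second order hypotheses of [6, Theorem 9] hold.*

*Then for every $(x^0,\lambda^0,\Lambda^0)$ close enough to $(\bar x,\bar\lambda,\bar\Lambda)$, either $\varrho=0$ and $x^0=\bar x$, or the choice $\varepsilon=1/|\log\varrho|$ gives $x^+=\bar x$. In case (b) the multipliers are exact as well.*

**Proof.** 1) We first show that (b) implies (H) and $R=\{0\}$. In the terminology of [6], a direction $d\ne0$ with $\mathcal B'(\bar x)d=0$ is critical if $\mathcal A(\bar x+td)$ is within $\mathrm o(t)$ of a negative semidefinite matrix orthogonal to some $\Lambda_t\ge0$, where $\Lambda_t\to\bar\Lambda$ as $t\to0^+$.

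Let $0\ne d\in T$. Since $D_{22}=0$, we can write $D=\Omega\bar A+\bar A\Omega^T$ for some matrix $\Omega$. The matrices
$$(I+t\Omega)\bar A(I+t\Omega)^T,\qquad\Lambda_t=(I+t\Omega)^{-T}\bar\Lambda(I+t\Omega)^{-1}$$
show that $d$ is critical. Hence $Q(d)\ge\bar\lambda^T\mathcal B''(\bar x)[d,d]>0$. As $Q$ vanishes on $R$, the claim follows.

2) All Kuhn-Tucker triples near $(\bar x,\bar\lambda,\bar\Lambda)$ have $x=\bar x$. In case (b), [6, Lemma 6] says that nearby solutions of the perturbed Kuhn-Tucker system deviate from this triple by at most a multiple of the perturbation. We apply it with zero perturbation.

In case (a), the triples form a semialgebraic set. Each nearby triple is therefore joined to $(\bar x,\bar\lambda,\bar\Lambda)$ within that set by a continuous path that is $C^1$ off finitely many points [2]. Along it,
$$c^T\dot x=-\lambda^T\mathcal B'(x)\dot x-\operatorname{trace}(\Lambda\,\mathcal A_*\dot x)=0.$$
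Indeed, $\mathcal B(x(t))\equiv0$, and $s\mapsto\operatorname{trace}(\Lambda(t)\mathcal A(x(s)))$ is maximal at $s=t$. So the nearby triple has objective value $c^T\bar x$, and strictness gives $x=\bar x$.

3) Let $\phi,\psi$ be continuous semialgebraic functions on a compact ball, with $\psi^{-1}(0)\subset\phi^{-1}(0)$. The Łojasiewicz inequality [2, Corollary 2.6.7] states that $|\phi|\le\gamma|\psi|^\theta$ for some $\gamma,\theta>0$. By step 2), we obtain $\|x^0-\bar x\|\le\gamma\varrho^\theta$. For small $\varrho>0$ we have $\gamma\varrho^\theta\le1/|\log\varrho|\le\delta$, and Theorem 5 applies. □

**Remarks.** 1) Suppose any method generates primal-dual iterates with a cluster point as in Corollary 6. Solving (C) at each iterate, as a side computation, produces $\bar x$ after finitely many iterations.

2) Without the rank condition, $\Lambda^+$ need not be positive semidefinite. Once $x^+$ is known, finding a true multiplier is an LMI feasibility problem. □

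## 4 One-Step Termination without Regularity Hypotheses

Now $\bar x$ is an arbitrary local minimum. We construct quadratic maps $F_k$ on $\mathbb R^{N_k}$ by a variant of deflation [14, 11]. At every level, $E$ denotes the $N_k\times n$ matrix with $E^Tz=x$, and we put
$$G_k(z)=\big(c^T(x-\bar x),\,F_k(z)\big).$$
Define
$$F_0(x,V)=\big(\mathcal B(x),\,\mathcal A(x)V\big),\qquad F_{k+1}(z,U,W)=\big(F_k(z),\ F_k'(z)U,\ G_k'(z)W\big),\tag{7}$$
where $U,W\in\mathbb R^{N_k\times n}$. Only the derivative of $G_k$ enters (7), so $F_k$ does not depend on $\bar x$. Every $F_k$ is quadratic. It has
$$N_k=(2n+1)^k(n+r^2)$$
variables and fewer than $(2n+1)^k(m+r^2+1)$ components.

The reference zeros $\bar z_k$ and the computable centers $z_k^0$ are
$$\bar z_0=(\bar x,\bar V),\qquad\bar z_{k+1}=(\bar z_k,\bar U_k,\bar W_k)=\big(\bar z_k,\ P(F_k'(\bar z_k))E,\ P(G_k'(\bar z_k))E\big),$$
$$z_0^0=\big(x^0,P_\varepsilon(\mathcal A(x^0))\big),\qquad z_{k+1}^0=\big(z_k^0,\ P_\varepsilon(F_k'(z_k^0))E,\ P_\varepsilon(G_k'(z_k^0))E\big).\tag{8}$$
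Since $F_k$ is the first block of $F_{k+1}$, the subspaces
$$T_k=E^T\ker F_k'(\bar z_k)\subset\mathbb R^n$$
decrease with $k$. Let $k_0$ be the first index from which they remain constant.

We begin by accounting for the nonuniqueness of the auxiliary variables. Call a linear map $Y$ of $\mathbb R^{N_k}$ a *symmetry of level $k$* if $E^TY=0$ and there is a constant matrix $S$ with
$$F_k'(z)Yz=SF_k(z)\quad\text{for all }z.\tag{9}$$
The symmetries form a vector space, and each satisfies $Y\bar z_k\in\ker F_k'(\bar z_k)$. As $E^TY=0$, identity (9) also holds for $G_k$, with $\operatorname{diag}(0,S)$ in place of $S$.

**Lemma 7.** *For every $k$:*

1. *Each $\zeta\in\ker F_k'(\bar z_k)$ with $E^T\zeta=0$ equals $Y\bar z_k$ for a symmetry $Y$.*
2. *Each element of $\ker F_k'(\bar z_k)$ has the form $\bar U_kb+Y\bar z_k$, and each element of $\ker G_k'(\bar z_k)$ has the form $\bar W_kb+Y\bar z_k$, with $b\in\mathbb R^n$ and a symmetry $Y$.*

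**Proof.** We first show that statement 1 implies statement 2 at the same level. Let $P$ project onto either kernel, and let $\xi=P\xi$. The matrices $E^TP$ and $E^TPE=(E^TP)(E^TP)^T$ have the same range, so $E^T\xi=E^TPEb$ for some $b$. Statement 1 applies to $\xi-PEb$.

We prove statement 1 by induction. At level 0 we have $\zeta=(0,\dot V)$ with $\bar A\dot V=0$, so $\dot V=\bar V\dot V$. The map $Y(x,V)=(0,V\dot V)$ is a symmetry, and $Y\bar z_0=\zeta$.

Assume both statements at level $k$. Let $Y$ be a symmetry of that level, $b\in\mathbb R^n$, and $e_i$ a coordinate vector. We claim that the maps sending $(z,U,W)$ to
$$(Yz,YU,YW),\qquad\big(0,(Ub+Yz)e_i^T,0\big),\qquad\big(0,0,(Wb+Yz)e_i^T\big)\tag{10}$$
are symmetries of level $k+1$. For the first, differentiate (9) to get
$$F_k''[Yz,u]+F_k'(z)Yu=SF_k'(z)u,$$
and use the same identity for $G_k$. For the second, observe that
$$F_k'(z)(Ub+Yz)=(F_k'(z)U)b+SF_k(z)$$
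is a fixed linear function of $F_{k+1}(z,U,W)$. The third is handled in the same way, with $G_k'(z)Yz=(0,SF_k(z))$.

Now let $(\zeta,\dot U,\dot W)\in\ker F_{k+1}'(\bar z_{k+1})$ with $E^T\zeta=0$. By induction, $\zeta=Y\bar z_k$. After subtracting the value at $\bar z_{k+1}$ of the first map in (10), we may assume $\zeta=0$. Then $F_k'(\bar z_k)\dot U=0$ and $G_k'(\bar z_k)\dot W=0$. Applying statement 2 to each column expresses $(0,\dot U,\dot W)$ as a sum of values of maps of the other two types. □

The next lemma shows that each level which a direction survives adds one order of contact with the constraints.

**Lemma 8.** *Let $H$ stand for either $F$ or $G$. Suppose $\zeta\in\ker H_k'(\bar z_k)$ and $E^T\zeta\in T_{k+l}$, where $l\ge0$. Then there is an analytic arc $z(t)$ with*
$$z(0)=\bar z_k,\qquad\dot z(0)=\zeta,\qquad H_k(z(t))=\mathcal O(t^{l+2}).$$

**Proof.** 1) Let $j\ge2$, and let $(z(t),U(t),W(t))$ be an analytic arc through $\bar z_{i+1}$ along which $H_{i+1}=\mathcal O(t^j)$. We claim that for some vector $v$,
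$$H_i\big(z(t)-t^jv\big)=\mathcal O(t^{j+1}).\tag{11}$$

Write $H_i(z(t))=t^ja+\mathcal O(t^{j+1})$. By Lemma 7, each $\xi\in\ker H_i'(\bar z_i)$ is the initial value of an arc $\xi(t)=U(t)b+Yz(t)$, with $W$ in place of $U$ if $H=G$. By (7) and (9),
$$H_i'(z(t))\xi(t)=\mathcal O(t^j).$$
Let the columns of $X(t)$ be such arcs for a basis of the kernel, and let the columns of $X^\perp$ be a basis of its orthogonal complement. For small $t$ we can write $\dot z(t)=X(t)\alpha(t)+X^\perp\beta(t)$ with analytic $\alpha,\beta$. Differentiating $H_i(z(t))$ gives
$$H_i'(z(t))X^\perp\beta(t)=jt^{j-1}a+\mathcal O(t^j).$$
Since $H_i'(\bar z_i)X^\perp$ is injective, $\beta(t)=t^{j-1}\beta_0+\mathcal O(t^j)$. Thus $a=H_i'(\bar z_i)v$ for $v=X^\perp\beta_0/j$, and Taylor expansion yields (11). The correction does not change $\dot z(0)$, because $j\ge2$.

2) Choose $\zeta'\in\ker F_{k+l}'(\bar z_{k+l})$ with $E^T\zeta'=E^T\zeta$. If $H=G$, then $c^TE^T\zeta=0$. In both cases, therefore, $H_{k+l}(\bar z_{k+l}+t\zeta')=\mathcal O(t^2)$. Applying step 1) $l$ times, we obtain an arc $y(t)$ through $\bar z_k$ with
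$$H_k(y(t))=\mathcal O(t^{l+2}),\qquad E^T\dot y(0)=E^T\zeta.$$

3) The vector $\zeta-\dot y(0)$ lies in $\ker F_k'(\bar z_k)$ and is annihilated by $E^T$. By Lemma 7 it equals $Y\bar z_k$ for a symmetry $Y$. Integrating (9) gives $H_k(e^{tY}z)=e^{tS}H_k(z)$, where $S$ is the matrix belonging to $H_k$. Hence $z(t)=e^{tY}y(t)$ has the required properties. □

**Lemma 9.** *Let $H$ be an analytic map with $H(\bar z)=0$. Suppose that for every $\zeta\in\ker H'(\bar z)$ and every $j$ there is an analytic arc through $\bar z$, with initial velocity $\zeta$, along which $H=\mathcal O(t^j)$. Then near $\bar z$ the set $H^{-1}(0)$ is a manifold whose tangent space at $\bar z$ is $\ker H'(\bar z)$, and*
$$\operatorname{dist}(z,H^{-1}(0))=\mathcal O(\|H(z)\|).$$

**Proof.** Let $P$ and $\Pi$ be the orthogonal projectors onto the kernel and the range of $H'(\bar z)$. By the inverse function theorem, $u=P(z-\bar z)$ and $w=\Pi H(z)$ are analytic local coordinates. Write $\tilde H(u,w)$ for $H$ in these coordinates.

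Suppose $\tilde H(\cdot,0)$ is not identically zero. Let $h$ be its lowest homogeneous part, of degree $i$, and choose $\zeta$ with $h(\zeta)\ne0$. Along the arc belonging to $\zeta$ and $j=i+1$, we have $u=t\zeta+\mathcal O(t^2)$ and $w=\mathcal O(t^{i+1})$. Consequently $H=t^ih(\zeta)+\mathcal O(t^{i+1})$ along this arc, a contradiction.

The zero set is therefore $\{w=0\}$ locally. Both assertions follow, since $\|w\|\le\|H(z)\|$. □

We say that $\bar x$ has *growth of order* $q\ge1$ if, for some $\alpha>0$ and all $x$ near $\bar x$,
$$\max\big\{c^T(x-\bar x),\ \|\mathcal B(x)\|,\ \lambda_{\max}(\mathcal A(x))\big\}\ge\alpha\|x-\bar x\|^q.\tag{12}$$
By the Łojasiewicz inequality, every strict local minimum has growth of some finite order. Under Robinson's constraint qualification, the distance to the feasible set is bounded by a multiple of the constraint violation. In that case it suffices to check (12) at feasible points.

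**Theorem 10.** *Let $\mathcal B$ be quadratic, let $\bar x$ be any local minimum of (D), and let $k\ge k_0$. There are $\delta,\gamma>0$ with the following property. Whenever $\|x^0-\bar x\|\le\varepsilon\le\delta$, the solution of (C) for the map $F_k$ and the center $z_k^0$ of (8) satisfies*
$$x^+\in\mathcal S,\qquad\|x^+-\bar x\|\le\gamma\varepsilon.$$
*Approximate solutions satisfy (1) for $\eta\le\delta$. If $\bar x$ is strict, then $x^+=\bar x$. If $\bar x$ has growth of order $q$, then*
$$k_0\le\lfloor q\rfloor-1.$$

**Proof.** 1) We have $T_k=T_{k+l}$ for all $l$. By Lemma 8, the map $F_k$ satisfies the hypothesis of Lemma 9. This gives property 1 of sharpness. It also shows that near $\bar z_k$ the zero set $Z$ of $F_k$ is a manifold with tangent space $\ker F_k'(\bar z_k)$.

2) At points of $Z$ near $\bar z_k$ we have $F_0(x,V)=0$, so $x$ is feasible by Lemma 3. Hence $c^Tx$ has a local minimum on the manifold $Z$ at $\bar z_k$. Its derivative vanishes on the tangent space, which means that
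$$\ker G_k'(\bar z_k)=\ker F_k'(\bar z_k).$$
By Lemmas 8 and 9 for $G_k$, the zero set of $G_k$ is locally a manifold of the same dimension as $Z$. It is contained in $Z$, so the two coincide near $\bar z_k$. Thus $c^Tx=c^T\bar x$ at all nearby zeros of $F_k$, which proves property 2.

3) The derivatives $F_i'$ and $G_i'$ are Lipschitz. Lemma 2 and induction on $i$ therefore give $\|z_i^0-\bar z_i\|=\mathcal O(\varepsilon)$ for $i\le k$. Lemma 1 now yields the assertions about (C). A strict local minimum is an isolated point of $\mathcal S$, so in that case $x^+=\bar x$ for small $\delta$.

4) Assume (12), put $l=\lfloor q\rfloor-1$, and suppose that $0\ne d\in T_l$. Changing the sign of $d$ if necessary, we have $c^Td\le0$. Choose $\zeta\in\ker F_0'(\bar z_0)$ with $E^T\zeta=d$. Apply Lemma 8 at level 0, with $H=F$ if $c^Td<0$ and with $H=G$ if $c^Td=0$. In both cases we get an arc $(x(t),V(t))$ with $\dot x(0)=d$ such that, for small $t>0$,
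$$F_0(x(t),V(t))=\mathcal O(t^{l+2}),\qquad c^T(x(t)-\bar x)\le\mathcal O(t^{l+2}).$$
By Lemma 3, the left hand side of (12) is $\mathcal O(t^{l+2})$ along the arc. The right hand side is at least a positive multiple of $t^q$, and $q<l+2$. This contradiction shows that $T_l=\{0\}$, hence $k_0\le l$. □

**Remarks.** 1) Under quadratic growth, level 1 suffices. The SDP then has $(2n+1)(n+r^2)+1$ variables and needs no multiplier estimate. In Example 2 we have $q=4$, so level 3 returns the origin exactly.

2) Steps 2) and 3) in the proof of Corollary 6 do not use (H). The rule $\varepsilon=1/|\log\varrho|$ is therefore valid in Theorem 10 at every strict local minimum that has a multiplier, provided a good estimate of that multiplier is available.

3) In Theorems 5 and 10, the degree of $\mathcal B$ was used only to make (C) a convex SDP. For other $\mathcal B$, add the constraint $\|z-z^0\|\le1$ to (C), and let $\kappa$ exceed the norms of the $\nabla^2F^i$ on the ball of radius 2 about the reference zero. Then (C) is still a convex program, though in general not an SDP. The same proofs give Theorem 5 for $\mathcal B$ of class $C^3$, and Theorem 10 for real analytic $\mathcal B$. □

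## 5 Existing Techniques and Comparison

The principle behind Lemma 1 is known. It is the finite termination of the proximal point method at sharp minima, due to Rockafellar [17] and Ferris [8], applied here to the weakly convex function $\|F\|_\infty$.

The closest results on exact convex subproblems are those of Cifuentes, Agarwal, Parrilo and Thomas [3] and of Kheirandishfard, Zohrizadeh and Madani [13]. The first shows that a semidefinite relaxation finds the nearest point of a quadratic variety close to a regular point. The second shows that penalized relaxations of bilinear matrix inequalities return feasible points under a constraint qualification. Since the penalty shifts the minimum, that scheme is iterated. Our results give optimality for (D) itself in one step, and they need no regularity of the constraints.

Treating active constraints as equations and ignoring the sign of the multiplier is a device from degenerate nonlinear programming, see Wright [19].

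Adjoining kernel vectors of a Jacobian as new unknowns is the deflation method of Leykin, Verschelde and Zhao [14]. Dayton and Zeng [4] bounded the number of deflations by the depth of a root, and Hauenstein and Wampler [11] treated nonisolated solutions. Section 4 adapts these ideas to optimization. It handles the LMI and the unknown optimal value, replaces rank decisions by the filter $P_\varepsilon$, and bounds the level by the one-sided real growth condition (12).

Moment relaxations can also be exact. Huang and Nie [12] prove finite convergence for polynomial matrix programs under an Archimedean condition, with nondegeneracy, strict complementarity and second order sufficiency at every global minimum. Those relaxations need no starting point and certify global optimality. Program (C) needs a good starting point and gives no such certificate, but it dispenses with these hypotheses.

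## 6 Concluding Remarks

For programs (D) with quadratic $\mathcal B$, we have replaced the local quadratic convergence of [6, Theorem 9] by termination after one convex SDP. The rank hypothesis is removed and the second order hypothesis is weakened. With a larger SDP, both can be dropped. The gain does not depend on solving the SDP exactly, since by (1) the distance to $\mathcal S$ is at most proportional to the optimality gap.

Several limits remain. The general order cones admitted in [6] are not covered. The radius $\delta$ depends on the problem, and Theorem 10 requires a large enough level and a valid bound $\varepsilon$. We have not tested the method numerically. We also do not know whether the exponential dependence of the size on the level can be avoided.

## References

[1] C. Bao, C. Ding, F. Feng, and J. Li, *Stratification for nonlinear semidefinite programming*, arXiv:2601.08362 (2026).

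[2] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[3] D. Cifuentes, S. Agarwal, P. A. Parrilo, and R. R. Thomas, *On the local stability of semidefinite relaxations*, Math. Program., 193 (2022), pp. 629–663.

[4] B. H. Dayton and Z. Zeng, *Computing the multiplicity structure in solving polynomial systems*, in Proc. ISSAC, 2005, pp. 116–123.

[5] M. Diehl, F. Jarre, and C. H. Vogelbusch, *Loss of superlinear convergence for an SQP-type method with conic constraints*, SIAM J. Optim., 16 (2006), pp. 1201–1210.

[6] B. Fares, D. Noll, and P. Apkarian, *Robust control via sequential semidefinite programming*, SIAM J. Control Optim., 40 (2002), pp. 1791–1820.

[7] F. Feng, C. Ding, and X. Li, *A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity*, Math. Program. (2025).

[8] M. C. Ferris, *Finite termination of the proximal point algorithm*, Math. Program., 50 (1991), pp. 359–366.

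[9] R. W. Freund, F. Jarre, and C. H. Vogelbusch, *Nonlinear semidefinite programming: sensitivity, convergence, and an application in passive reduced-order modeling*, Math. Program., 109 (2007), pp. 581–611.

[10] R. Garcés, W. Gómez, and F. Jarre, *A sensitivity result for quadratic semidefinite programs with an application to a sequential quadratic semidefinite programming algorithm*, Comput. Appl. Math., 31 (2012), pp. 205–218.

[11] J. D. Hauenstein and C. W. Wampler, *Isosingular sets and deflation*, Found. Comput. Math., 13 (2013), pp. 371–403.

[12] L. Huang and J. Nie, *Finite convergence of the Moment-SOS hierarchy for polynomial matrix optimization*, Math. Program. (2025).

[13] M. Kheirandishfard, F. Zohrizadeh, and R. Madani, *Convex relaxation of bilinear matrix inequalities, Part I: Theoretical results*, in Proc. IEEE Conf. on Decision and Control, 2018.

[14] A. Leykin, J. Verschelde, and A. Zhao, *Newton's method with deflation for isolated singularities of polynomial systems*, Theoret. Comput. Sci., 359 (2006), pp. 111–122.

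[15] A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky, *Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization*, arXiv:2611.07080 (2026).

[16] A. Mohammadi, B. S. Mordukhovich, and M. E. Sarabi, *Stability of KKT systems and superlinear convergence of the SQP method under parabolic regularity*, arXiv:1910.06894 (2019).

[17] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., 14 (1976), pp. 877–898.

[18] A. Shapiro, *First and second order analysis of nonlinear semidefinite programs*, Math. Program., 77 (1997), pp. 301–320.

[19] S. J. Wright, *An algorithm for degenerate nonlinear programming with rapid local convergence*, SIAM J. Optim., 15 (2005), pp. 673–696.

[20] Y. Yamakawa, *Superlinear and quadratic convergence of a stabilized sequential quadratic semidefinite programming method for nonlinear semidefinite programming problems*, arXiv:2210.17169 (2022).
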